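# Beyond pairwise Condorcet partitions: A compensated criterion with a tight size guarantee for rank aggregation with ties

Claude

*Autonomous unpublished manuscript*

**Keywords:** Rank aggregation; Kemeny aggregation; Kendall-tau distance; Condorcet criterion; Linear programming; Data reduction

## Abstract

Condorcet partitions divide a rank aggregation problem into subproblems that can be solved separately. For rankings with ties under the Kendall-tau distance with penalty $p\in(0,1]$, Akbari and Escobedo proved that all optimal rankings respect a partition whenever every pair of items from different blocks favors it (GXCC). A single dissenting pair can make this criterion useless. This work introduces a criterion (CXCC) that contains GXCC and allows dissenting pairs to be compensated by others. First, it proves that all optimal rankings satisfy CXCC, and it gives an explicit, sharp allowance for dissent. Second, it shows that a unique finest CXCC partition exists and, for rational $p$, can be computed in polynomial time. Third, it bounds the residual size of this partition, that is, the number of items in unresolved blocks minus the number of such blocks. The residual size is at most $2(m-1)d/(pm)$, where $d$ is the average distance between the $m\ge2$ input rankings. For even $m$, no partition respected by all optimal rankings can guarantee less. For Kemeny aggregation with odd $m$, the residual size is also at most four times the gap between the optimum and the pairwise lower bound. GXCC admits no bound in terms of that gap.

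## 1. Introduction

Rank aggregation combines several rankings of the same items into one consensus ranking. It arises in voting, in multi-criteria decision-making, and in information retrieval [1]. The best known distance-based model is Kemeny aggregation (KEM-AGG) [2], which is NP-hard [1,3]. Since judges and algorithms often tie items, Fagin et al. [4] extended the Kendall-tau distance by charging a penalty $p$ to each pair that is tied in exactly one of two rankings. Akbari and Escobedo [5] studied the resulting aggregation problem, RANK-AGG($p$), which is KEM-AGG with ties when $p=1/2$.

Exact methods benefit from partitioning the items into blocks whose order is known in advance. Truchon [6] introduced the Extended Condorcet criterion (XCC) for strict rankings, and Yoo and Escobedo [7] adapted it to ties. Andrieu et al. [8] gave a scheme for $p=1$. The main theorem of [5] states that RANK-AGG($p$) satisfies the Generalized Extended Condorcet criterion (GXCC) for every $p\in(0,1]$.

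Two recent developments go further. Kawashima and Sukegawa [9] extended the strong Condorcet criterion of Ando et al. [10] to arbitrary pairwise costs with ties (NSCC), and they also gave conditions under which a block can be tied. Like GXCC, their results require that no settled pair would be cheaper if settled differently. For strict rankings, Phung and Hamel [11] allow such a pair when its order has already been established, for example by their $\alpha$MOT rule, which strengthens the Major Order Theorem [12]. Example 1 below shows that one dissenting pair can reduce each of these partitions to a single block.

This work draws on two other lines of research. Bessy et al. [13] introduced *safe partitions* of tournaments, in which backward arcs between blocks are paid for by arc-disjoint forward paths. They find such partitions by contracting dense intervals of a near-optimal order. In graphical models, Shekhovtsov [14], Swoboda et al. [15], and Shekhovtsov et al. [16] test improving maps on a linear relaxation and find a maximum one by iterative pruning. Improving maps have also been applied to linear orders and preorders [17,18]. We adapt interval contraction and iterative pruning to Condorcet partitions with ties.

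The effect of such preprocessing is often measured in terms of the average distance $d$ between the input rankings. A *partial kernel* is an equivalent instance, computable in polynomial time, whose number of items is bounded by a function of $d$. Betzler et al. [19] obtained partial kernels for KEM-AGG with and without ties. For strict rankings, the bound was later made linear [20]. We are not aware of an earlier linear bound with ties.

The contributions of this paper are the following.

- A Compensated Extended Condorcet criterion (CXCC) that strictly generalizes GXCC and holds for every $p\in(0,1]$ (Theorem 1).
- An explicit sufficient condition for CXCC that permits dissenting pairs, with a best possible constant (Theorem 2).
- An algorithm that finds the unique finest CXCC partition of $n$ items using at most $2n+1$ linear programs (Theorem 3).
- A tight bound on the size of the subproblems that remain (Theorem 4 and Corollary 2), which gives a linear partial kernel for each fixed rational $p\in(0,1]$ (Corollary 3).

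Section 2 sets out the notation. Section 3 presents a linear relaxation and the inequalities used later. Section 4 develops the criterion and the algorithm. Section 5 bounds the size of the subproblems, and Section 6 concludes.

## 2. Notation and preliminaries

Let $\mathcal X=\{1,\dots,n\}$ be the set of items, and fix $p\in(0,1]$. All rankings are complete and may contain ties. Among the input rankings $\pi^1,\dots,\pi^m$, let $s_{ij}$ count those that place $i$ ahead of $j$, and let $t_{ij}$ count those that tie $i$ and $j$. Write $u_+=\max(u,0)$.

Each pair $e=\{i,j\}$ has three possible *outcomes*: $i\succ j$, $j\succ i$, and $i\approx j$. Its outcome in a ranking $\pi$ is denoted by $\pi_e$.

**Definition 1** ([4,5]). The distance $K^{(p)}(\pi,\pi')$ is a sum over all pairs. A pair contributes $0$ if its two outcomes agree, $p$ if exactly one of them is a tie, and $1$ otherwise. RANK-AGG($p$) minimizes
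$$f(\pi)=\sum_{l=1}^m K^{(p)}(\pi,\pi^l)=\sum_e c_e(\pi_e),$$
where $c_e(i\succ j)=s_{ji}+p\,t_{ij}$ and $c_e(i\approx j)=p(s_{ij}+s_{ji})$.

Let $OPT$ be the optimal value, and let $LB=\sum_e\min_r c_e(r)$ be the pairwise lower bound of [5, Proposition 1].

When $p=1/2$ and the inputs are strict, a tie costs the average of the two strict outcomes. Breaking all ties of a ranking by some fixed order, or else by its reverse, therefore does not increase $f$. In this case, a ranking that is optimal among strict rankings is optimal among all rankings.

**Definition 2.** The *margin* of outcome $r$ of pair $e$ is
$$g_e(r)=\min_{r'\ne r}c_e(r')-c_e(r).$$

In particular,
$$g_e(i\succ j)=\min\big(s_{ij}-s_{ji},\; p\,s_{ij}-(1-p)s_{ji}-p\,t_{ij}\big).\tag{1}$$

**Definition 3.** A *marked partition* $T=(X_1,\dots,X_w)$ is an ordered partition of $\mathcal X$ into nonempty blocks, each marked *tied* or *free*. Singletons are always marked tied. The partition *fixes* the outcome $i\succ j$ when $i$ lies in an earlier block than $j$. It fixes $i\approx j$ when both items lie in the same tied block.

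Let $F(T)$ be the set of fixed pairs, and let $T_e$ be the outcome fixed for $e\in F(T)$. A ranking *respects* $T$ if it has all of these outcomes. An ordinary ordered partition is viewed as a marked partition whose non-singleton blocks are free.

**Definition 4.** $T$ *refines* $S$ if every pair fixed by $S$ is fixed by $T$ with the same outcome. The *residual size* of $T$ is
$$\rho(T)=\sum_{X_k\text{ free}}(|X_k|-1).$$

Thus $\rho(T)=0$ when $T$ specifies a complete ranking, and $\rho(T)=n-1$ when it fixes nothing. The free blocks contain at most $2\rho(T)$ items.

If $T$ refines $S$, then each free block of $T$ lies inside a free block $Y$ of $S$. The free blocks inside $Y$ contribute at most $|Y|-1$ to $\rho(T)$, with equality only if $Y$ is itself a free block of $T$. Consequently,
$$T\text{ refines }S\text{ and }T\neq S\quad\Longrightarrow\quad\rho(T)<\rho(S).\tag{2}$$

## 3. A relaxation of the rank aggregation problem

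### 3.1. Definition and formulation

Represent a ranking by setting $x_{ij}=1$ if $i\succ j$, and $x_{ij}=0$ otherwise. The rankings are then exactly the integer points of the polytope $P$ defined by
$$x_{ij}\ge0,\qquad x_{ij}+x_{ji}\le1,\qquad x_{ij}\le x_{ik}+x_{kj}\qquad\text{for distinct }i,j,k.\tag{3}$$
These are the constraints of [5,7] after the substitution $y_{ij}=1-x_{ji}$. For $x\in P$, put $x_e(i\succ j)=x_{ij}$ and $x_e(i\approx j)=1-x_{ij}-x_{ji}$. The objective extends to $f(x)=\sum_e\sum_r c_e(r)x_e(r)$.

Given a marked partition $T$, define the *deviation* of a fixed pair and the *excess cost* on all fixed pairs by
$$z_e(x)=1-x_e(T_e),\qquad \Delta_T(x)=\sum_{e\in F(T)}\ \sum_{r\ne T_e}\big(c_e(r)-c_e(T_e)\big)x_e(r).$$
The point $x$ *respects* $T$ if all its deviations vanish. In that case $\Delta_T(x)=0$. By Definition 2,
$$\Delta_T(x)\ge\sum_{e\in F(T)}g_e(T_e)\,z_e(x).\tag{4}$$

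Let $\sigma_T(x)$ be obtained from $x$ by giving each fixed pair its outcome in $T$ and leaving the other pairs unchanged.

**Lemma 1.** *The map $\sigma_S$ sends $P$ into $P$ and rankings to rankings. It satisfies $f(\sigma_S(x))=f(x)-\Delta_S(x)$. If $T$ refines $S$, then also*
$$\Delta_T(\sigma_S(x))=\Delta_T(x)-\Delta_S(x).$$

**Proof.** Let $x'=\sigma_S(x)$. Only the inequality $x'_{ij}\le x'_{ik}+x'_{kj}$ needs checking, and we may assume $x'_{ij}>0$. The block of $i$ is then no later than that of $j$. If $i$ is in an earlier block than $k$, or $k$ is in an earlier block than $j$, the right-hand side is at least $1$. Otherwise all three items share a block. This block is free because $x'_{ij}>0$, so the inequality is inherited from $x$.

The map preserves integrality. Both identities hold because it changes only the pairs of $F(S)$ and gives each of them the cost $c_e(S_e)$. □

### 3.2. Inequalities for the deviations

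A pair that spans many items cannot deviate unless many other pairs do. The next two lemmas quantify this for fractional points.

**Lemma 2.** *Let $i,k,j$ be distinct items whose block indices in $T$ are nondecreasing, and suppose that all three pairs are fixed. Then $z_{ij}(x)\le z_{ik}(x)+z_{kj}(x)$ for every $x\in P$.*

**Proof.** We apply (3) to each of the four possible patterns of fixed outcomes.

- If $i\succ k\succ j$, then $x_{ik}\le x_{ij}+x_{jk}\le x_{ij}+1-x_{kj}$, which rearranges to the claim.
- If $i\approx k\succ j$, then $x_{kj}\le x_{ki}+x_{ij}$. Hence $z_{ij}\le z_{kj}+x_{ki}\le z_{kj}+z_{ik}$.
- If $i\succ k\approx j$, then $x_{ik}\le x_{ij}+x_{jk}$. Hence $z_{ij}\le z_{ik}+x_{jk}\le z_{ik}+z_{kj}$.
- If $i\approx k\approx j$, add the inequalities $x_{ij}\le x_{ik}+x_{kj}$ and $x_{ji}\le x_{jk}+x_{ki}$. □

**Lemma 3.** *Let the numbers $Z_{ab}\ge0$, $1\le a<b\le N$, satisfy $Z_{ac}\le Z_{ab}+Z_{bc}$ whenever $a<b<c$. Put $H_q=\max_{a\le q<b}Z_{ab}$. Then*
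$$\sum_{q=1}^{N-1}H_q\le\sum_{a<b}Z_{ab}.$$

**Proof.** We use induction on $N$; the cases $N\le2$ are immediate. Put $A_q=\max_{b>q}Z_{1b}$, so that $H_1=A_1$. For $2\le q\le N-1$, put $H'_q=\max_{2\le a\le q<b}Z_{ab}$. For these $q$,
$$H_q=\max(A_q,H'_q),\qquad A_q\le Z_{1q}+H'_q,\qquad A_{q-1}=\max(Z_{1q},A_q).$$
It follows that
$$H_q-H'_q=(A_q-H'_q)_+\le\min(Z_{1q},A_q)=Z_{1q}+A_q-A_{q-1}.$$
Summing over $q$ and using $A_{N-1}=Z_{1N}$ gives
$$\sum_{q=1}^{N-1}H_q\le\sum_{b=2}^N Z_{1b}+\sum_{q=2}^{N-1}H'_q.$$
By induction, the last sum is at most $\sum_{2\le a<b}Z_{ab}$. □

## 4. Generalizing the Condorcet criterion to dissenting pairs

An ordered partition meets the hypothesis of GXCC [5] if
$$s_{ij}>\max\Big(\frac{1-p}{p}\,s_{ji}+t_{ij},\;s_{ji}\Big)$$
whenever $i$ is in an earlier block than $j$. By (1), this says that every fixed pair has a positive margin. The enlarged GXCC of [5] and the criteria of [8,9] also admit some zero margins. We call a fixed pair with a negative margin *dissenting*. None of these criteria admits a dissenting pair.

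### 4.1. Compensated Condorcet partitions

The new criterion can use the conclusions of other preprocessing rules. Let $M$ be any set of pair–outcome combinations $(e,r)$ that occur in no optimal ranking, and put
$$P_M=\{x\in P:\ x_e(r)=0\text{ for all }(e,r)\in M\}.$$
The choice $M=\emptyset$ is always available, and no guarantee below needs more.

**Definition 5 (CXCC).** A marked partition $T$ is *compensated* if $\Delta_T(x)>0$ for every $x\in P_M$ that does not respect $T$. CXCC requires every optimal ranking to respect every compensated partition.

A partition that is compensated for $M=\emptyset$ is compensated for every $M$.

**Theorem 1.** *RANK-AGG($p$) satisfies CXCC for every $p\in(0,1]$. If $T$ is compensated, the optimal rankings are exactly those that respect $T$ and are optimal on each free block. Every GXCC partition is compensated.*

**Proof.** An optimal ranking $\pi^*$ belongs to $P_M$. If it did not respect $T$, Lemma 1 would give
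$$f(\sigma_T(\pi^*))=f(\pi^*)-\Delta_T(\pi^*)<f(\pi^*),$$
a contradiction. On the rankings that respect $T$, the objective is a constant plus the objectives of the free blocks, and those blocks can be ranked independently. This proves the second assertion. The third follows from (4), since all margins of a GXCC partition are positive. □

The partitions of Andrieu et al. [8], as described in [5], are compensated too. Their margins are nonnegative, and they are positive between consecutive blocks. If $\Delta_T(x)\le0$, then (4) forces the deviations between consecutive blocks to vanish. Repeated use of Lemma 2 forces the others to vanish.

Theorems 1–4 and Corollary 1 use only the fact that $f$ is a sum of pairwise costs. They therefore hold for the linear ordering problem with ties studied in [9]. They also hold for strict output rankings, by making each tie more expensive than both strict outcomes.

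In the strict setting, the partitions of Phung and Hamel [11] require each fixed pair to have a positive margin or a previously established order. Suppose these orders hold in all optimal rankings, and place the other outcomes of those pairs in $M$. Those pairs then contribute nothing to $\Delta_T$ on $P_M$, so these partitions are compensated as well.

The next proposition explains the choice of Definition 5. With $M=\emptyset$, it is the linear relaxation of a condition that is necessary and sufficient, but hard to test.

**Proposition 1.** *Let $p\in[1/2,1]$ be rational. For a marked partition $T$, the following are equivalent.*

(a) *$\Delta_T(\pi)>0$ for every ranking $\pi$ that does not respect $T$.*

(b) *All optimal rankings respect $T$ in every instance of RANK-AGG($p$) on $\mathcal X$ that has the given cost differences $c_e(r)-c_e(r')$ on the fixed pairs.*

*For $p=1/2$, deciding (a) is coNP-hard.*

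**Proof.** Since $\Delta_T$ depends only on these cost differences, the argument of Theorem 1 shows that (a) implies (b).

Suppose that a ranking $\tau$ does not respect $T$ and has $\Delta_T(\tau)\le0$. Form two rankings that both agree with $\tau$ inside each free block. The first lists the blocks in the order of $T$ and orders each tied block strictly. The second reverses the order of the blocks and the order inside each tied block. Choose an integer $N>\max_\pi f(\pi)-\min_\pi f(\pi)$ for which $N(2p-1)/p$ is an integer. Add to the input $N$ copies of each of the two rankings, and $N(2p-1)/p$ copies of the ranking that ties all items.

Every outcome of a fixed pair gains the cost $2pN$, so its cost differences are unchanged. Now consider a pair in a free block. If $\tau$ orders it strictly, the added costs are $(2p-1)N$ for that order, $2pN$ for a tie, and $(2p+1)N$ for the reverse. If $\tau$ ties it, they are $0$ for a tie and $(4p-1)N$ otherwise. In both cases, departing from $\tau$ adds at least $N$.

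Every optimal ranking of the new instance therefore agrees with $\tau$ inside the free blocks. If (b) held, the only optimal ranking would be $\sigma_T(\tau)$. But $\Delta_T(\tau)\le0$ shows that $\tau$ costs no more, a contradiction.

For the last assertion, we use the theorem of Fitzsimmons and Hemaspaandra [21]: given strict inputs, it is coNP-complete to decide whether a given strict ranking $\pi$ is a Kemeny consensus. Replace the input by $n^2$ copies of itself and one copy of $\pi$. If $\pi$ was a consensus, it is now the unique optimal ranking, by the observation after Definition 1. Otherwise a better strict ranking remains better, since $n^2>\binom n2$. Finally, $\pi$ is the unique optimal ranking exactly when its partition into singletons satisfies (a). □

For an ordinary partition into two blocks, condition (a) is just GXCC. Indeed, placing $i$ last in $X_1$ and $j$ first in $X_2$ allows the outcome of $\{i,j\}$ to be changed alone. The gain of CXCC comes from treating several blocks together and from using tied blocks.

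### 4.2. Enlarged compensated partitions

As in [5], the strict inequality can be relaxed when one optimal ranking suffices.

**Corollary 1.** *Suppose that $\Delta_T\ge0$ on $P_M$. For every optimal ranking $\pi^*$, we have $\Delta_T(\pi^*)=0$, and $\sigma_T(\pi^*)$ is an optimal ranking that respects $T$. The hypothesis holds if $T$ has no dissenting pair. In that case, every optimal ranking agrees with $T$ on all fixed pairs of positive margin.*

**Proof.** Lemma 1 and optimality give $\Delta_T(\pi^*)\le0$. Hence $\Delta_T(\pi^*)=0$, and $\sigma_T(\pi^*)$ is optimal. The other assertions follow from (4). □

The case without dissenting pairs contains the enlarged GXCC. It also contains NSCC and the tie property of [9, Theorems 1 and 2]. To obtain these, list the strong components of their majority graph in topological order and mark the tie-dominant components as tied.

### 4.3. An explicit allowance for dissent

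We next give a sufficient condition that can be checked without linear programming.

**Definition 6.** The *units* of $T$ are its free blocks and the individual items of its tied blocks. A *run* $I$ is a union of consecutive blocks, and its *length* $\ell(I)$ is its number of units minus one. Given a target margin $\mu>0$, the *shortfall* of a fixed pair is
$$\varphi_e=\big(1-g_e(T_e)/\mu\big)_+.$$

**Theorem 2.** *Suppose that, for some $\mu>0$,*
$$\sum_{e\in F(T),\ e\subseteq I}\varphi_e<\ell(I)\qquad\text{for every run }I\text{ with }\ell(I)\ge1.\tag{5}$$
*Then $T$ is compensated for $M=\emptyset$. In particular, every optimal ranking respects $T$.*

**Proof.** We may assume that $T$ fixes at least one pair. Let $\theta<1$ be the largest ratio of the left-hand side of (5) to its right-hand side. Fix $x\in P$ and write $z_e=z_e(x)$. The *span* of a fixed pair is the smallest run containing it.

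*Step 1: Ordering the units.* We list the units as $U_1,\dots,U_N$, following the order of the blocks. The order inside a tied block $X$ with $|X|\ge2$ is chosen as follows. Among the fixed pairs whose span contains $X$, let $e_X$ have the largest deviation.

- If both items of $e_X$ lie in $X$, put them first and last.
- If exactly one lies in $X$, put it first when the other lies in a later block, and last otherwise.

All remaining choices are arbitrary. Then the two items of $e_X$ lie on opposite sides of every gap between consecutive units of $X$. This also holds when neither item is in $X$, since one precedes $X$ and the other follows it.

For $a<b$, put $Z_{ab}=\max\{z_{ij}:i\in U_a,\ j\in U_b\}$. Given $a<b<c$, apply Lemma 2 to a pair attaining $Z_{ac}$ and any item of $U_b$. This yields $Z_{ac}\le Z_{ab}+Z_{bc}$. With $H_q$ as in Lemma 3, we obtain
$$\sum_qH_q\le\sum_{a<b}Z_{ab}\le\sum_{e\in F(T)}z_e.\tag{6}$$

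We also have
$$H_q\ge z_e\qquad\text{whenever }U_q\text{ and }U_{q+1}\text{ both lie in the span of }e.\tag{7}$$
If the two units belong to different blocks, then $e$ itself crosses the gap between them. If they belong to the same tied block $X$, then $H_q\ge z_{e_X}\ge z_e$.

*Step 2: Paying for the shortfalls.* For $\lambda\ge0$, consider the fixed pairs with $z_e>\lambda$. Merge their spans whenever they share a block. This produces disjoint runs $I_1,\dots,I_h$, each of length at least $1$. Any two consecutive units of one of these runs lie together in one of the original spans. By (5) and (7),
$$\sum_{e:\,z_e>\lambda}\varphi_e\le\theta\sum_{k=1}^h\ell(I_k)\le\theta\,\big|\{q:H_q>\lambda\}\big|.$$
Integrating over $\lambda\ge0$ and using (6) gives
$$\sum_{e\in F(T)}\varphi_ez_e\le\theta\sum_qH_q\le\theta\sum_{e\in F(T)}z_e.$$

Since $g_e(T_e)\ge\mu(1-\varphi_e)$, inequality (4) now yields
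$$\Delta_T(x)\ge\mu(1-\theta)\sum_{e\in F(T)}z_e.$$
The right-hand side is positive unless $x$ respects $T$. □

GXCC is the case in which all shortfalls vanish: take $\mu$ to be the smallest margin. For a strict order of an unweighted tournament and $\mu=1$, each backward arc has shortfall $2$. Condition (5) is then the strict form of the interval condition of Bessy et al. [13, Lemma 3.8]. Theorem 2 extends that condition to arbitrary costs and to ties. Example 2 will show that its inequality cannot be relaxed.

**Example 1.** Let $p=1/2$. The items are $a$, $b$, and the members of disjoint nonempty sets $Y_1,\dots,Y_r$, where $r\ge3$. There are three strict inputs:
$$\begin{aligned}
\pi^1&:\ a\succ Y_1\succ\dots\succ Y_r\succ b,\\
\pi^2&:\ Y_1\succ\dots\succ Y_r\succ b\succ a,\\
\pi^3&:\ b\succ a\succ Y_1\succ\dots\succ Y_r.
\end{aligned}$$
Each input may order each $Y_k$ arbitrarily.

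Consider $T=(\{a\},Y_1,\dots,Y_r,\{b\})$. By (1), the outcome $a\succ b$ has margin $-1$, and every other fixed outcome has margin at least $1/2$. For $\mu=1/2$, the only nonzero shortfall is $\varphi_{ab}=3$. The only run containing this pair has length $r+1\ge4$. Hence $T$ is compensated, and the instance splits into the $r$ subproblems $Y_k$.

In particular, every optimal ranking has $a$ alone in first place and $b$ alone in last place. Any nontrivial marked partition respected by an optimal ranking must therefore fix the dissenting outcome $a\succ b$. By Corollary 1, GXCC, enlarged GXCC, and the criteria of [8,9] leave all items in one free block.

The same is true of the partition of [11] built from $\alpha$MOT constraints. Write $\delta_{uv}=s_{uv}-s_{vu}$. Starting from no constraints, $\alpha$MOT derives $u\succ v$ by transitivity or from the test
$$\delta_{uv}>\min_{0\le\alpha\le1}\sum_k\big(\alpha\delta_{vk}+(1-\alpha)\delta_{ku}\big)_+.$$
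Here $k$ ranges over the other items that are neither known to precede $v$ nor known to follow $u$. All derived constraints hold in every optimal strict ranking [11, Theorem 1].

The first constraint of the form $a\succ v$ would have to come from the test. It fails for $v=b$, since $\delta_{ab}=-1$. For any other $v$, the sum includes $k=b$, whose term equals $1=\delta_{av}$, so the test fails again. Thus $a\succ b$ is never derived.

### 4.4. Computing the finest compensated partition

There are exponentially many marked partitions, and Example 1 shows that their boundaries cannot be tested one at a time. Following the pruning idea of [15,16], we start from a partition that may be too fine and coarsen it only when forced.

**Lemma 4.** *For each finite nonempty $Q\subseteq P$, there is a marked partition $T(Q)$ that is respected by all points of $Q$ and refines every other partition with this property. It can be computed with $O(|Q|n^2)$ operations.*

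**Proof.** Call $A\subseteq\mathcal X$ an *upper set* if $x_{ij}=1$ for all $x\in Q$, $i\in A$, and $j\notin A$. Any two upper sets $A,A'$ are nested. Otherwise, items $i\in A\setminus A'$ and $j\in A'\setminus A$ would give $x_{ij}=x_{ji}=1$.

Let the blocks of $T(Q)$ be the successive differences in the chain of upper sets. Mark a block as tied if $x_{ij}=0$ for all $x\in Q$ and all distinct $i,j$ in the block. All points of $Q$ respect $T(Q)$.

Suppose that they also respect $S$. Every union of initial blocks of $S$ is then an upper set. No upper set splits a tied block of $S$, so each such block is a tied block of $T(Q)$. Hence $T(Q)$ refines $S$.

Finally, form the digraph with an arc $j\to i$ whenever $x_{ij}<1$ for some $x\in Q$. The upper sets are the sets that no arc enters, so the blocks are its strong components. □

**Algorithm 1: Finest CXCC partitioning.**

*Input:* $p$, $[s_{ij}]$, $[t_{ij}]$, and $M$ (possibly empty).
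*Output:* The finest compensated partition.

1. Find a vertex $x$ of $P_M$ that minimizes $f$, and set $Q=\{x\}$.
2. Set $T=T(Q)$.
3. Among the minimizers of $\Delta_T$ over $P_M$, find a vertex $x$ that maximizes $\sum_{e\in F(T)}z_e(x)$.
4. If $x$ respects $T$, return $T$. Otherwise add $x$ to $Q$ and go to Step 2.

**Theorem 3.** *There is a unique compensated partition $T^*$ that refines all compensated partitions. Algorithm 1 returns $T^*$ after solving at most $2n+1$ linear programs, each with $O(n^2)$ variables and $O(n^3)$ constraints. For rational $p$, it runs in polynomial time.*

**Proof.** Let $S$ be any compensated partition. By Theorem 1, the outcomes fixed by $S$ occur in an optimal ranking, so none of them is excluded by $M$. Together with Lemma 1, this shows that $\sigma_S$ maps $P_M$ into itself.

We claim that every point placed in $Q$ respects $S$. For the point in Step 1, minimality and the identity $f(\sigma_S(x))=f(x)-\Delta_S(x)$ give $\Delta_S(x)\le0$. Since $S$ is compensated, $x$ respects $S$.

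Now suppose that all current points of $Q$ respect $S$. By Lemma 4, $T=T(Q)$ refines $S$. For the point chosen in Step 3, Lemma 1 gives
$$\Delta_T(x)\le\Delta_T(\sigma_S(x))=\Delta_T(x)-\Delta_S(x).$$
Again $\Delta_S(x)\le0$, so $x$ respects $S$. This proves the claim. It follows that every partition formed in Step 2 refines every compensated partition.

If the algorithm stops, the largest total deviation among the minimizers of $\Delta_T$ is zero. All minimizers then respect $T$, so the minimum value is zero. Every point of $P_M$ that does not respect $T$ therefore has $\Delta_T>0$. Thus the output is compensated and refines all compensated partitions. Uniqueness follows from (2).

If the algorithm continues, the next partition differs from $T$ and is refined by $T$. By (2), the residual size increases. It lies between $0$ and $n-1$, so there are at most $n$ rounds. Step 1 requires one linear program, and each round requires two. Each chosen point is a vertex of the same polytope $P_M$, and the objectives depend only on the costs and on $T$. Hence all numbers have polynomial encoding length. □

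One can also start from a partition covered by Corollary 1 and run Algorithm 1, with $M=\emptyset$, on each of its free blocks. The result refines the starting partition and is respected by at least one optimal ranking.

## 5. Effect of partitioning on the size of the problem

The next theorem shows that a large free block survives only if *every* ranking of it has a large total shortfall. The algorithm needs to know neither the ranking nor the target margin.

**Theorem 4.** *Let $X$ be a free block of $T^*$. For every ranking $\pi$ of $X$ and every $\mu>0$,*
$$|X|-1\le\sum_{e\subseteq X}\Big(1-\frac{g_e(\pi_e)}{\mu}\Big)_+.\tag{8}$$
*Consequently, for every ranking $\pi$ of $\mathcal X$ and every $\mu>0$,*
$$\rho(T^*)\le\sum_e\Big(1-\frac{g_e(\pi_e)}{\mu}\Big)_+.\tag{9}$$

**Proof.** Let $\Phi$ denote the right-hand side of (8). We construct a marked partition $R$ of $X$ by interval contraction, as in [13]. Start with the tie classes of $\pi$, in order and all marked tied. While some run $I$ violates (5), replace it by a single free block.

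Each replacement increases $\rho(R)$ by exactly $\ell(I)\ge1$. It decreases the total shortfall of the fixed pairs by at least $\ell(I)$, because the pairs inside $I$ cease to be fixed and all other fixed outcomes are unchanged. The process therefore ends with $\rho(R)\le\Phi$. By Theorem 2, $R$ is compensated for the subproblem on $X$ with no excluded outcomes.

Let $T'$ be obtained from $T^*$ by substituting $R$ for $X$. For $x\in P_M$, the restriction $x|_X$ satisfies (3), and
$$\Delta_{T'}(x)=\Delta_{T^*}(x)+\Delta_R(x|_X).$$
Both terms are nonnegative, and at least one is positive unless $x$ respects $T'$. Hence $T'$ is compensated.

By Theorem 3, $T^*$ refines $T'$, so $R$ fixes no pair. Thus $|X|-1=\rho(R)\le\Phi$, which is (8). Summing over the free blocks gives (9). □

Two choices of $\mu$ turn this into bounds in familiar quantities. For $m\ge2$, the average distance between the inputs is
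$$d=\frac1{m(m-1)}\sum_{l\ne l'}K^{(p)}(\pi^l,\pi^{l'}).$$
Let $\gamma_e\ge0$ be the difference between the two smallest of the three costs of pair $e$. Let $\nu(\mu)$ be the number of pairs with $\gamma_e<\mu$.

**Corollary 2.** *Let $p\in(0,1]$.*

(a) *If $m\ge2$, then*
$$\rho(T^*)\le\frac{2\,OPT}{pm}\le\frac{2(m-1)d}{pm}.$$

(b) *For every $\mu>0$,*
$$\rho(T^*)\le\nu(\mu)+\frac{2(OPT-LB)}{\mu}.$$

(c) *If $p=1/2$ and $m$ is odd, then $\rho(T^*)\le4(OPT-LB)$.*

**Proof.** We apply (9) to an optimal ranking $\pi$.

(a) Fix a pair $e$ and an outcome $r\ne\pi_e$. Let $\kappa_l$ be the contribution of input $l$ to $c_e(\pi_e)$. If $\kappa_l=0$, this input contributes at least $p$ to $c_e(r)-c_e(\pi_e)$. Otherwise $\kappa_l\ge p$, and it contributes at least $-\kappa_l\ge p-2\kappa_l$. Summing over the inputs gives
$$g_e(\pi_e)\ge pm-2c_e(\pi_e).$$
With $\mu=pm$, the term of $e$ in (9) is at most $2c_e(\pi_e)/(pm)$. This proves the first inequality. The second holds because the average of $f(\pi^l)$ over the inputs is $(m-1)d$.

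(b) Put $\eta_e=c_e(\pi_e)-\min_rc_e(r)$, so that $\sum_e\eta_e=OPT-LB$. If $\eta_e=0$, then $g_e(\pi_e)=\gamma_e$. If $\eta_e>0$, then $g_e(\pi_e)=-\eta_e$ and $\eta_e\ge\gamma_e$. In both cases,
$$\big(1-g_e(\pi_e)/\mu\big)_+\le\mathbb 1_{\gamma_e<\mu}+2\eta_e/\mu.$$
Summing over all pairs proves the claim.

(c) For $p=1/2$, we have $c_e(i\succ j)-c_e(i\approx j)=(m-2s_{ij})/2$, which is nonzero for odd $m$. Since $s_{ij}+s_{ji}\le m$, at most one strict outcome is cheaper than the tie. Every pair therefore has a unique cheapest outcome. All costs are multiples of $1/2$, so $\nu(1/2)=0$. Now apply (b) with $\mu=1/2$. □

No bound like (c) holds for GXCC, enlarged GXCC, NSCC, or the $\alpha$MOT-based partition. If all sets $Y_k$ in Example 1 are singletons, then $OPT-LB=1$ for arbitrarily large $n$. Those methods leave residual size $n-1$, whereas $\rho(T^*)=0$.

**Example 2.** Let $p\in(0,1]$ and $n\ge2$, and let $m$ be even. Take $m/2$ copies of each of the rankings
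$$\pi':\ 1\approx2\succ3\approx4\succ\cdots,\qquad\pi'':\ 1\succ2\approx3\succ4\approx\cdots.$$
For a consecutive pair, the outcomes $i\succ i+1$ and $i\approx i+1$ both have the minimum cost $pm/2$. The inputs are unanimous on all other pairs. Hence $\pi'$ and $\pi''$ both attain $LB$, and
$$OPT=(m-1)d=(n-1)pm/2.$$

The two rankings have no boundary in common, and $\pi''$ does not tie all items. The only marked partition that both respect is therefore a single free block. Its residual size is $n-1$, which equals both bounds in Corollary 2(a). Thus no method whose partitions are respected by all optimal rankings can improve those bounds, whatever its running time.

Now let $T$ consist of the tie classes of $\pi'$, all marked tied, and take $\mu=pm$. Consecutive pairs have shortfall $1$, and all other pairs have shortfall $0$. So (9) holds with equality. Moreover, the total shortfall of every run equals its length, yet the optimal ranking $\pi''$ does not respect $T$. The strict inequality in (5) therefore cannot be replaced by a weak one.

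**Corollary 3.** *Fix a rational $p\in(0,1]$ and $\varepsilon>0$. In polynomial time, an instance of RANK-AGG($p$) with $m\ge2$ inputs can be reduced to an instance with $m$ inputs, average distance at most $d$, and at most $(2+\varepsilon)d/p$ items. The optimal values differ by a computed constant, and each optimal ranking of the reduced instance yields one of the original instance.*

**Proof.** Compute $T^*$, and solve every free block with at most $1+2/\varepsilon$ items by enumeration. Each remaining free block $X$ satisfies $|X|\le(1+\varepsilon/2)(|X|-1)$. By Corollary 2(a), these blocks contain at most $(2+\varepsilon)d/p$ items in total.

Restrict each input to these items, and rearrange it to list the blocks in the order of $T^*$, keeping its outcomes inside each block. No distance between inputs increases. The new inputs are unanimous between blocks, so the blocks form a GXCC partition. By Theorem 1, both instances decompose into the same unsolved subproblems. □

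For KEM-AGG with ties, this is a partial kernel with at most $(4+\varepsilon)d$ items, where a reversed pair counts $1$ and a pair tied in only one ranking counts $1/2$.

## 6. Conclusion and future research

This paper extends the GXCC theorem of Akbari and Escobedo to partitions that contain dissenting pairs. The compensated partitions have a unique finest member, which can be found in polynomial time for rational $p$ and preserves all optimal rankings. Its residual size obeys a tight linear bound in the average distance between the inputs. For Kemeny aggregation with an odd number of inputs, it also obeys a linear bound in the gap above the pairwise lower bound.

These guarantees are theoretical, and no computational experiments are reported. Algorithm 1 is more expensive than the quadratic-time partitioning procedure of [5], so it is natural to apply it to the blocks that this procedure leaves. Future work could measure its effect on benchmark instances and seek a combinatorial algorithm for $T^*$. We also leave open the complexity of minimizing the residual size under the weak inequality of Corollary 1.
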